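# Effect modification breaks the cube-root barrier for the optimizer of a covariate-adjusted regimen-response curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stratum-specific linear decision rule has coefficients that vary nonparametrically with baseline covariates $V$. The best such rule maximizes the regimen-response curve within each stratum. With at most one derivative in the tailoring variables, even a rule with constant coefficients has minimax rate $n^{-1/3}$, and the known rates for stratum-specific rules are slower still. We show that the correct rate depends on the rank of the Jacobian of the optimal coefficients with respect to $V$. First, we determine the minimax rate for every rank, up to logarithmic factors. When the rank and the smoothness in $V$ are large enough, the rate is faster than $n^{-1/3}$, even if the treatment effect is discontinuous in the tailoring variables. An infinite-dimensional rule can therefore be easier to learn than a finite-dimensional one. Second, we construct one estimator that attains these rates without knowing the rank or the smoothness, both in regret and in almost every stratum. Third, we obtain normal limits and Wald confidence sets for the optimal coefficients.

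## 1. Introduction

Dynamic marginal structural models describe how the mean counterfactual outcome changes across a class of treatment regimens (van der Laan and Petersen, 2007; Orellana, Rotnitzky and Robins, 2010). They are usually fitted in order to choose a regimen. Ertefaie, Duttweiler, Johnson and van der Laan (2023) made this approach nonparametric. They estimated the value of a linear rule conditionally on an $r$-dimensional covariate $V$ and maximized it within strata. The result is a rule that is linear in $q$ tailoring variables and has functional coefficients $\theta_0(V)$. With $J$ derivatives in $V$ and the most favorable margin condition, their Theorem 4.4 gives the rate $n^{-(4J-r)/(12J+6r)}$ for $\theta_0(v)$. They give neither a lower bound nor a limit law for this optimizer.

Rules with constant coefficients are better understood. Maximizing an estimated value gives regret of order $n^{-1/2}$ in general (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). When the value has a nondegenerate maximum, the coefficients converge at rate $n^{-1/3}$ to a nonnormal limit (Kim and Pollard, 1990; Cheng and Yang, 2024). Smoothing the rule improves this to $n^{-s/(2s+1)}$ if there are $s>1$ derivatives across the decision boundary (Horowitz, 1992; Wu and Wang, 2021; Feng, Ning and Zhao, 2022; Crippa, 2024). That rate is minimax (Horowitz, 1993; see also Chen and Gao, 2025). Root-$n$ rates are available under further conditions that make a surrogate loss identify the rule (Liu, Liu, Sasaki and Wan, 2026).

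Localizing a cube-root estimator with bandwidth $b$ in $V$ replaces $n$ by $nb^r$ (Seo and Otsu, 2018). Taken together, these results suggest that stratification adds the curse of dimensionality to the cube-root barrier.

We show that this is so only when the optimal rule moves in at most one direction as $V$ varies. Let $k$ be the rank of the Jacobian of $\theta_0$. When $k\ge2$, neighboring strata have decision boundaries that cross one another. They also have nearly the same treatment effect function. Roughness in that function cannot line up with all of these boundaries at once, so most strata are barely affected by it. Our results are as follows.

- The minimax regret is $n^{-2/(2+\mu_k)}$ up to logarithmic factors, with $\mu_k$ given in (5). The corresponding rate for $\theta_0$ is $n^{-1/(2+\mu_k)}$. If $k\ge4$ and $J>r+1$, this is faster than $n^{-1/3}$ for treatment effects that are only bounded in the tailoring variables.
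- A single multiscale estimator attains this rate for every rank and smoothness. Without any rank assumption, it attains in almost every stratum the rate that corresponds to the rank in that stratum.
- In a range that includes every case in which the cube-root rate is beaten, an undersmoothed version is asymptotically normal in almost every stratum.

Several ingredients are classical. The smoothed indicator is due to Horowitz (1992), the combination of scales follows Smolyak (1963), and the resolution selector is that of Lepski (1990). The $L_2$ smoothing property of the Radon transform can be found in Natterer (1986). Its use for bounding exceptional sets of directions goes back to Falconer (1982) and Peres and Schlag (2000). The new step is a two-scale bound for this transform along the graph of the unknown optimal rule, together with a construction showing that the bound is statistically sharp.

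## 2. Preliminaries

### 2.1. Notation and Formulation

We observe $n$ independent copies of $O=(W,A,\Delta,\Delta Y)\sim P_0$, with empirical distribution $P_n$. Here $A\in\{0,1\}$ is a treatment and $Y\in[0,1]$ is an outcome, such as an indicator of survival past a fixed time. The indicator $\Delta$ records whether $Y$ is observed. The potential outcomes are $Y^0$ and $Y^1$.

The baseline covariates $W$ include stratifying variables $V\in\mathcal V=[0,1]^r$ and tailoring variables $S=(U,T)\in[-1,1]^{q-1}\times\mathbb R$, where $q,r\ge1$. Write $X=(1,U^\top)^\top$ and $x=(1,u^\top)^\top$. We normalize the coefficient of $T$ and consider the rules
$$
d^\theta=I(T>\theta^\top X),\qquad \theta\in\Theta=[-2,2]^q .
$$
The regimen-response curve is $\Psi_0(\theta,v)=E(Y^{d^\theta}\mid V=v)$.

Let $p$ be the density of $(U,T,V)$, let $\tau=E(Y^1-Y^0\mid U,T,V)$, and put $f=\tau p$. Define
$$
\psi(\theta,v)=\iint f(u,t,v)\,I(t>\theta^\top x)\,du\,dt .
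$$
This is $\Psi_0(\theta,v)-E(Y^0\mid V=v)$ multiplied by the density of $V$. The optimal coefficients are therefore $\theta_0(v)=\arg\max_{\theta\in\Theta}\psi(\theta,v)$. The regret of a rule $\hat\theta:\mathcal V\to\Theta$ is its loss in mean outcome,
$$
\mathcal R(\hat\theta)=\int_{\mathcal V}\{\psi(\theta_0(v),v)-\psi(\hat\theta(v),v)\}\,dv .
$$

Let $G_n(a\mid W)$ estimate $P_0(A=a,\Delta=1\mid W)$ and let $Q_n(a,W)$ estimate $E(Y\mid A=a,\Delta=1,W)$. Both are fitted on an independent sample, on which we condition throughout. We use the score of Robins, Rotnitzky and Zhao (1994),
$$
Z=Q_n(1,W)-Q_n(0,W)+\frac{(2A-1)\Delta}{G_n(A\mid W)}\{Y-Q_n(A,W)\},
$$
and denote its bias by $\epsilon_n=E(Z\mid S,V)-\tau$.

For $s>0$, the Hölder ball $\mathcal H^s(L)$ consists of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, with those of highest order being Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. The ball $\mathcal H^0(L)$ consists of all measurable functions bounded by $L$. The positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences.

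### 2.2. Radon transform and multiresolution

The Radon transform of a function $g(u,t)$ is its integral over a decision boundary,
$$
Rg(\theta)=\int_{[-1,1]^{q-1}} g(u,\theta^\top x)\,du .
$$
For a kernel $\chi$, write $\chi_h(z)=\chi(z/h)/h$ and define the smoothed transform
$$
\mathcal T_{\chi,h}\,g(\theta)=\iint g(u,t)\,\chi_h(t-\theta^\top x)\,du\,dt .
$$
The negative gradient $F=-\nabla_\theta\psi$ equals $R\{xf(\cdot,v)\}$ for almost every $\theta$.

Fix an integer $N$ that bounds the smoothness from above. Let $K$ be an infinitely differentiable kernel supported in $[-1,1]$, with $\int K=1$ and vanishing moments of orders $1,\dots,N+q$. Put $\bar K(z)=\int_{-\infty}^zK$.

Let $\Pi_l(v,v')$ be the kernel of the Lebesgue $L_2$ projection onto functions that are polynomials of degree at most $N$ on each dyadic subcube of $\mathcal V$ of side $2^{-l}$. Set $\Pi_{-1}=0$ and $\Lambda_l=\Pi_l-\Pi_{l-1}$. These operators are uniformly bounded in supremum norm, and
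$$
|\Lambda_l(v,v')|\le C2^{rl},\qquad \Pi_l(v,v)\ge2^{rl},\qquad \int\Lambda_l(v,v')\Lambda_{l'}(v,v')\,dv'=I(l=l')\Lambda_l(v,v). \tag{1}
$$

## 3. Multiscale estimation of the optimal rule

### 3.1. The challenge

The optimal rule solves $F(\theta,v)=0$, an equation involving $f$ on a set of probability zero. Smoothing with bandwidth $h$ in $T$ and $b$ in $V$ gives a standard error of order $(nhb^r)^{-1/2}$. If $f$ has $s$ derivatives in $t$ and $J$ derivatives in $v$, the usual bound on the bias is $h^s+b^J$.

For $s=1$, balancing these terms gives $n^{-J/(3J+r)}$. Theorem 4.2 shows that this cannot be improved in the worst case at a prespecified stratum. Any gain must come from the fact that the worst case cannot occur in many strata simultaneously.

### 3.2. The intuition

Consider a component of $f$ that oscillates at scale $h$ in $t$ and at scale $b>h$ in $v$. Its amplitude is at most of order $\min(h^s,b^J)$. On a cube of strata of side $b$, it is essentially a fixed function of $S$.

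As $v$ ranges over that cube, the optimal boundary takes about $(b/h)^k$ positions that can be distinguished at resolution $h$. All of them lie in a slab of thickness $b$. Plancherel's identity implies that a bounded function on this slab can be fully aligned with only about $b/h$ such boundaries. Its root mean square contribution to the estimating equation is thus
$$
\min(h^s,b^J)\,(h/b)^{(k-1)/2}. \tag{2}
$$
The last factor gives a gain exactly when $k\ge2$. Lemma A.3 makes this heuristic rigorous.

Because (2) couples the two scales, we let the bandwidth in $T$ depend on the resolution in $V$.

### 3.3. The estimator

Let $m\ge0$ be an integer with $2^m\le n/\log^4n$, and put $\delta_m=(2^m/n)^{1/2}$. Let $h_*$ be the smallest power of two that is at least $\delta_m\log^2n$. For $0\le l\le m/r$, set $h_l=\max(2^{rl-m},h_*)$, which is at most one. Define
$$
\hat\psi_m(\theta,v)=\sum_{0\le l\le m/r}P_n\left\{Z\,\Lambda_l(v,V)\,\bar K\!\left(\frac{T-\theta^\top X}{h_l}\right)\right\}, \tag{3}
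$$
and let $\hat\theta_m(v)$ be a measurable maximizer over $\Theta$. Components that are coarse in $V$ use an almost sharp rule, and components that are fine in $V$ use a blurred one.

The negative gradient of (3) is $\hat F_m=P_n\xi_m$, where
$$
\xi_m(\theta,v)=ZX\mathcal K_m,\qquad \mathcal K_m=\sum_{0\le l\le m/r}\Lambda_l(v,V)K_{h_l}(T-\theta^\top X).
$$
For inference we use $\hat H=\nabla_\theta\hat F_m$ and $\hat\Sigma=P_n\xi_m\xi_m^\top$, both evaluated at $(\hat\theta_m(v),v)$.

### 3.4. Data-adaptive resolution selector

Let $\rho_m=\delta_m\log^3n$. With $m$ and $m'$ restricted to the range above, set
$$
\hat m(v)=\min\{m:\ |\hat\theta_m(v)-\hat\theta_{m'}(v)|\le\rho_{m'}\ \text{for all }m'\ge m\},\qquad \hat\theta(v)=\hat\theta_{\hat m(v)}(v). \tag{4}
$$
This estimator does not use the rank, the Hölder constants, or the smoothness beyond the bound $N$.

## 4. Theoretical results

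Fix $0\le s\le J\le N$ with $J\ge1$, and a constant $L\ge1$.

**Assumption 1 (Smoothness).** We have $|T|\le L$ and $p\le L$. For all $(u,t,v)$, $f(u,\cdot,v)\in\mathcal H^s(L)$ on $\mathbb R$ and $f(u,t,\cdot)\in\mathcal H^J(L)$ on $\mathcal V$.

No smoothness in $u$ and no mixed derivatives are assumed. When $s=0$, the assumption places no continuity requirement on any tailoring variable.

**Assumption 2 (Identification and nuisance functions).**

(a) We have $Y=Y^A$, $A\perp Y^a\mid W$, $\Delta\perp Y\mid A,W$, and $P_0(A=a,\Delta=1\mid W)\ge1/L$ for $a=0,1$.

(b) The score satisfies $|Z|\le L$ and $\|\epsilon_n\|_{L_2(P_0)}\le Ln^{-1/2}$.

If the treatment and censoring probabilities are known, then $\epsilon_n=0$ for any $Q_n$. Otherwise, for $G_n$ bounded away from zero, the norm in (b) is bounded by a constant times the product of the $L_4$ errors of $G_n$ and $Q_n$.

**Assumption 3 (Curvature).** For every $v$, the gradient of $\psi(\cdot,v)$ exists and is $L$-Lipschitz on $[-3,3]^q$. The maximizer $\theta_0(v)$ is interior to $\Theta$, and
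$$
\psi(\theta_0(v),v)-\psi(\theta,v)\ge|\theta-\theta_0(v)|^2/L\qquad(\theta\in\Theta).
$$

This is the quadratic behavior that underlies cube-root asymptotics. The Lipschitz condition follows from Assumption 1 when $s\ge1$, after enlarging $L$. Under Assumption 3, $\mathcal R(\hat\theta)$ is bounded above and below by constant multiples of $\int|\hat\theta-\theta_0|^2dv$.

By Lemma A.2, $\theta_0$ is Lipschitz, so its Jacobian exists almost everywhere. Denote its rank by $k(v)$. Where $\psi$ is twice continuously differentiable, $k(v)$ is the rank of the $q\times r$ matrix $\partial_v\nabla_\theta\psi$ at the optimum. It counts the independent ways in which $V$ modifies the treatment effect on the decision boundary. The nondegenerate value is $\min(q,r)$.

Uniform risk bounds need a quantitative version of the rank. Call a measurable set $E\subset\mathcal V$ *$k$-spread with constant $L'$* if
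$$
\operatorname{Leb}\{v\in E\cap D:\ |\theta_0(v)-\theta|\le h\}\le L'h^kb^{r-k}
$$
for every $\theta$, every $h>0$, and every dyadic cube $D$ of side $b$.

**Assumption 4 (Effect modification of rank $k$).** The set $\mathcal V$ is $k$-spread with constant $L$, where $k\in\{0,\dots,\min(q,r)\}$.

For $k=0$ the assumption is empty. It holds with a suitable constant if $|\theta_0(v)-\theta_0(v')|\ge c|v-v'|$ whenever $v$ and $v'$ differ only in a given set of $k$ coordinates. Let $\mathcal P_k$ be the set of distributions satisfying Assumptions 1, 2(a), 3 and 4.

To state the rate, put $\nu_k=\max(k-1,0)/2$ and
$$
s_k=\begin{cases}\max(s,1),&k\le1,\\ \max\{s,J/(2J-1)\},&k=2,\\ s,&k\ge3.\end{cases}
$$
Define
$$
\beta_k=s_k+\nu_k\Big(1-\frac{s_k}{J}\Big),\qquad \mu_k=\max\Big\{\frac{r+1}{J},\ \frac{1+rs_k/J}{\beta_k}\Big\}. \tag{5}
$$
We always have $s_k\le J$ and $\beta_k\ge1$. Moreover, $\beta_k=1$ whenever $s_k>s$.

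**Theorem 4.1.** *Under Assumptions 1–3, the estimator (4) has the following properties.*

*(a) If Assumption 4 also holds, then for large $n$,*
$$
E\,\mathcal R(\hat\theta)\le Cn^{-2/(2+\mu_k)}\log^6n,
$$
*uniformly over $\mathcal P_k$.*

*(b) For almost every $v$,*
$$
|\hat\theta(v)-\theta_0(v)|=O_p\big(n^{-1/(2+\mu_{k(v)})}\log^3n\big).
$$

*(c) Over all strata, $\sup_v|\hat\theta(v)-\theta_0(v)|=O_p(n^{-1/(2+\mu_0)}\log^3n)$.*

Part (b) needs no assumption on the rank. The estimator finds the faster rate wherever the optimal rule varies enough to allow it. The next theorem shows that the exponents in (a) and (c) are optimal.

**Theorem 4.2.** *Let $L$ be sufficiently large. For every $k\le\min(q,r)$ and all large $n$,*
$$
\inf_{\tilde\theta}\sup_{P_0\in\mathcal P_k}E\,\mathcal R(\tilde\theta)\ge c\,n^{-2/(2+\mu_k)}\log^{-2}n .
$$
*For every fixed $v_0\in\mathcal V$,*
$$
\inf_{\tilde\theta}\sup_{P_0\in\mathcal P_k}E|\tilde\theta(v_0)-\theta_0(v_0)|\ge c\,n^{-1/(2+\mu_0)} .
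$$
*Both bounds hold for randomized trials with no censoring and a known covariate distribution.*

**Remark 1 (Smoothness in $V$ alone).** For $s=0$, the minimax rate for $\theta_0$ in $L_2$ is $n^{-a}$ up to logarithms, where
$$
a=\begin{cases}\dfrac{J}{3J+r},&k\le1,\\[2mm] \min\Big\{\dfrac{J}{2J+r+1},\dfrac{2J-1}{6J-3+r}\Big\},&k=2,\\[2mm] \min\Big\{\dfrac{J}{2J+r+1},\dfrac{k-1}{2k}\Big\},&k\ge3.\end{cases}
$$
The exponent $J/(2J+r+1)$ is also the one obtained for $s=J$. Thus roughness in the tailoring variables does not affect the exponent when $k\ge3$ and $(k-1)(r+1)\ge2J$.

**Remark 2 (The cube-root barrier).** For $s\le1$, no estimator of a constant rule has worst-case rate faster than $n^{-1/3}$, even if $V$ is known to be irrelevant (Section S3). The stratum-specific rule has a polynomially faster rate exactly when $\mu_k<1$. For $s=1$ this means $J>r+1$ and $(k-1)(J-1)>2r$, so two stratifying and two tailoring variables can suffice.

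The table gives the exponent $a$ for $s=1$, $J=10$ and $q\ge r$. In the last row, adding stratifying variables at first makes estimation faster.

| | $r=1$ | $r=2$ | $r=4$ | $r=8$ |
|---|---|---|---|---|
| Bound of Ertefaie et al. (2023) | 0.310 | 0.288 | 0.250 | 0.190 |
| Minimax, $k\le1$ | 0.323 | 0.313 | 0.294 | 0.263 |
| Minimax, $k=r$ | 0.323 | 0.354 | 0.385 | 0.345 |

The first row was derived under different smoothness assumptions; see Section 5.1.

**Theorem 4.3.** *Suppose that Assumptions 1–3 hold, that $\|\epsilon_n\|_{L_2(P_0)}=o(n^{-1/2})$, and that $p\,E(Z^2\mid U,T,V)\ge1/L$ on $\{|t|\le2q+1\}$. Let $k$ satisfy $\min(\beta_k,J)>1$. Choose $2^m\asymp n^\lambda$ with $\mu_k/(2+\mu_k)<\lambda<1$. Then, for almost every $v$ with $k(v)\ge k$,*
$$
\sqrt n\,\hat\Sigma^{-1/2}\hat H\{\hat\theta_m(v)-\theta_0(v)\}\rightsquigarrow N(0,I_q).
$$
*The associated Wald ellipsoid has diameter $O_p(n^{-(1-\lambda)/2}\log^{1/2}n)$.*

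As $\lambda$ approaches its lower limit, the exponent of the diameter approaches the minimax exponent. For $J>1$, the condition on $\beta_k$ holds whenever $k\ge4$, and also whenever $k\ge2$ and $s\ge1$. It holds in every case with $\mu_k<1$. A sandwich variance then gives valid inference without a modified bootstrap.

The faster regret also helps with inference for the gain from optimal treatment, $\Upsilon_0=E(\tau d^{\theta_0(V)})$.

**Corollary 4.4.** *Suppose that Assumptions 1–4 hold with $\mu_k<2$ and that $\|\epsilon_n\|_{L_2(P_0)}=o(n^{-1/2})$. If $\hat\theta$ is computed from a separate sample of size $n$, then*
$$
P_nZd^{\hat\theta(V)}-\Upsilon_0=(P_n-P_0)Zd^{\theta_0(V)}+o_p(n^{-1/2}).
$$
*For $k\le1$ and $s\le1$, the condition $\mu_k<2$ is $J>r$. For every $k\ge2$ and every $s$, it is $J>(r+1)/2$.*

## 5. Concluding Remarks

### 5.1. The smoothness assumption

Ertefaie et al. (2023) assume that the curve itself is smooth in $v$, together with variation norm conditions. Assumption 1 instead requires smoothness in $v$ at each value of the tailoring variables. This is what makes neighboring strata share their roughness, and the proofs depend on it. It covers, for example, an arbitrary bounded function of $S$ plus smooth interactions with $V$, provided the density is smooth in $v$. It excludes a rough feature that moves together with the optimal boundary.

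### 5.2. Simultaneous inference

The second bound of Theorem 4.2 shows that effect modification does not improve the minimax rate in supremum norm. The qualification "almost every" is therefore substantive. Coverage in Theorem 4.3 is pointwise in $v$ and $P_0$, and choosing $\lambda$ requires an upper bound on $\mu_k$.

### 5.3. Finite samples

We have not optimized the logarithmic factors. The thresholds in (3) and (4) were chosen to avoid unknown constants and would need calibration in practice. We have not studied the estimator numerically.

## Appendix A. Approximation along the optimal rule

Assumptions 1–3 hold throughout this appendix. Let $\tilde K(z)=K(z)-K(z/2)/2$, so that $\tilde K_h=K_h-K_{2h}$. Define
$$
F_0=\mathcal T_{K,1}(xf),\qquad F_j=\mathcal T_{\tilde K,2^{-j}}(xf)\quad(j\ge1),\qquad F_{jl}=\Lambda_lF_j,
$$
where $\Lambda_l$ acts on $v$. Differentiating the identity
$$
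\int K_h(z)\psi(\theta+z\mathbf e_1,v)\,dz=\iint f\,\bar K\{(t-\theta^\top x)/h\}\,du\,dt
$$
shows that $\mathcal T_{K,h}(xf)$ is the convolution of $F$ in the first coordinate of $\theta$. Since $F$ is bounded and Lipschitz, on $\Theta\times\mathcal V$ we have
$$
F=\sum_jF_j,\qquad F_j=\sum_lF_{jl},\qquad |F_j|+2^{-j}|\nabla_\theta F_j|\le C2^{-j}. \tag{6}
$$
Telescoping in $j$ gives
$$
\bar F_m:=P_0(\tau X\mathcal K_m)=\sum_{(j,l)\in\mathcal I_m}F_{jl},\qquad \mathcal I_m=\{(j,l):j+rl\le m,\ 2^{-j}\ge h_*\}.
$$

For a constant $M\ge1$, define
$$
F_{jl}^*(v)=\sup\big\{|F_{jl}(\theta,v)|+2^{-j}|\nabla_\theta F_{jl}(\theta,v)|:\ \theta\in\Theta,\ |\theta-\theta_0(v)|\le M2^{-j}\big\}.
$$
Finally, put
$$
B_m(v)=\sum_{j+rl>m}F_{jl}^*(v),\qquad \sigma_k(j,l)=\max\{j,\ \max(sj,Jl)+\nu_k(j-l)_+\}.
$$

**Lemma A.1 (Radon smoothing on a slab).** *Let $\chi$ be bounded and supported in $[-2,2]$, with vanishing moments of orders $0,\dots,N+q$. Suppose that $|g|\le\gamma$ and that $g(u,\cdot)\in\mathcal H^s(1)$ for every $u$. Let $h\le1$ and $\bar\gamma=\min(\gamma,h^s)$. Then $|\mathcal T_{\chi,h}g|\le C\bar\gamma$. For every ball $\mathcal B\subset\mathbb R^q$ of radius $\varrho\ge h$,*
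$$
\int_{\mathcal B}|\mathcal T_{\chi,h}g|^2d\theta\le C\bar\gamma^2h^{q-1}\varrho .
$$

**Lemma A.2 (Geometry of the optimal rule).** *The map $\theta_0$ is Lipschitz, with a constant depending only on $q,r,L$. The set of interior points with $k(v)\ge k$ is contained in a countable union of $k$-spread sets.*

**Lemma A.3 (Components along the optimal rule).** *If $E$ is $k$-spread, then*
$$
\|F_{jl}^*\|_{L_2(E)}\le C2^{-\sigma_k(j,l)},\qquad \sup_vF_{jl}^*(v)\le C2^{-\sigma_0(j,l)}, \tag{7}
$$
*where $C$ may depend on $M$ and the spread constant. The exponent satisfies*
$$
\sigma_k(j,l)\ge\max\{(j+rl)/\mu_k,\ \min(\beta_k,J)\,j,\ l\}, \tag{8}
$$
*and $\mu_k$ is nonincreasing in $k$ and $s$. Consequently,*
$$
\|B_m\|_{L_2(E)}\le C(m+1)2^{-m/\mu_k},\qquad \sup_vB_m(v)\le C(m+1)2^{-m/\mu_0},
$$
*and $B_m(v)=O(m^22^{-m/\mu_k})$ for almost every $v$ with $k(v)\ge k$.*

**Lemma A.4 (Stochastic error).** *For large $n$, with probability at least $1-n^{-2}$, every admissible $m$ satisfies*
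$$
\sup_{\Theta\times\mathcal V}\big\{|\hat F_m-\bar F_m|+h_*|\nabla_\theta\hat F_m-\nabla_\theta\bar F_m|\big\}\le C\delta_m\log n .
$$

# Supplement: Proofs

## S1. Proofs of Lemmas A.1–A.4

**Proof of Lemma A.1.** First suppose only that $\chi$ has vanishing moments of orders $0,\dots,q$, and that $g$ is bounded with compact support. Then $|\hat\chi(z)|^2\le C|z|^{q-1}$.

Write $\theta=(\theta_1,\eta)$. The Fourier transform of $\mathcal T_{\chi,h}g$ in $\theta_1$, at frequency $z$, is $\hat\chi(-hz)\hat g(-z\eta,z)$. Plancherel's identity and the substitution $\zeta=-z\eta$ give
$$
\int_{\mathbb R^q}|\mathcal T_{\chi,h}g|^2d\theta=\frac1{2\pi}\iint|\hat\chi(hz)|^2|z|^{1-q}|\hat g(\zeta,z)|^2d\zeta\,dz\le Ch^{q-1}\|g\|_2^2 .
$$
If $\mathcal B$ has center $\theta'$, the transform on $\mathcal B$ involves only the slab $|t-\theta'^\top x|\le\sqrt q\,\varrho+2h$. This slab has volume at most $C\varrho$. Restricting $g$ to it shows that every bounded $g$ satisfies
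$$
|\mathcal T_{\chi,h}g|\le C\|g\|_\infty,\qquad \int_{\mathcal B}|\mathcal T_{\chi,h}g|^2d\theta\le C\|g\|_\infty^2h^{q-1}\varrho . \tag{S1}
$$
This proves the lemma with $\gamma$ in place of $\bar\gamma$, and it settles the case $s=0$.

For $s>0$, let $g_1=K_h*g$, with convolution in $t$. Taylor's theorem gives $|g-g_1|\le Ch^s$ and $|h^N\partial_t^Ng_1|\le Ch^s$. The $N$-fold antiderivative $\chi^{(-N)}$ is supported in $[-2,2]$ and has vanishing moments of orders $0,\dots,q$. Integration by parts yields
$$
\mathcal T_{\chi,h}g=\mathcal T_{\chi,h}(g-g_1)+(-1)^N\mathcal T_{\chi^{(-N)},h}(h^N\partial_t^Ng_1).
$$
Apply (S1) to both terms. ∎

**Proof of Lemma A.2.** Since $J\ge1$, we have $|f(\cdot,v)-f(\cdot,v')|\le C|v-v'|$. The region between two boundaries has volume at most $C|\theta-\theta'|$. Hence $\psi(\cdot,v)-\psi(\cdot,v')$ is Lipschitz with constant $C|v-v'|$. Adding the growth inequalities at $v$ and $v'$ gives
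$$
2|\theta_0(v)-\theta_0(v')|^2/L\le C|v-v'|\,|\theta_0(v)-\theta_0(v')|,
$$
which proves the first claim.

For a set $\mathcal J$ of $k$ coordinates and an integer $i\ge1$, let $E_{\mathcal J,i}$ consist of the points $v$ at distance at least $1/i$ from the boundary of $\mathcal V$ such that
$$
|\theta_0(v+z)-\theta_0(v)|\ge|z|/i\quad\text{for all $z$ supported on $\mathcal J$ with }|z|\le1/i .
$$
These sets are closed. They cover the interior points at which the Jacobian has $k$ linearly independent columns.

Fix the coordinates outside $\mathcal J$, and divide the resulting slice into boundedly many pieces of diameter at most $1/i$. Within each piece, the points of $E_{\mathcal J,i}$ with $|\theta_0(v)-\theta|\le h$ form a set of diameter at most $2ih$. Their total $k$-dimensional measure is therefore at most $Ch^k$. Integrating over the other $r-k$ coordinates of a dyadic cube shows that $E_{\mathcal J,i}$ is $k$-spread. ∎

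**Proof of Lemma A.3.** Put $h=2^{-j}$, $b=2^{-l}$ and $\bar\gamma=\min(h^s,b^J)$.

*Step 1: the uniform bound.* On a dyadic cube $D$ of side $b$, expand
$$
\Lambda_lf(u,t,v)=\sum_ig_i(u,t)P_i(v)
$$
in a fixed number of rescaled Legendre polynomials, normalized so that $|P_i|\le C$. Polynomial approximation in $v$ gives $|g_i|\le Cb^J$. Each $g_i$ is an integral of $f(\cdot,v')$ against a measure of bounded total variation, so $g_i(u,\cdot)\in\mathcal H^s(C)$.

For $j\ge1$ and $v\in D$, we have $F_{jl}(\theta,v)=\sum_i\Phi_i(\theta)P_i(v)$, where $\Phi_i=\mathcal T_{\tilde K,h}(xg_i)$. For every multi-index $\alpha$,
$$
h^{|\alpha|}\partial^\alpha\Phi_i=(-1)^{|\alpha|}\mathcal T_{\tilde K^{(|\alpha|)},h}(x^\alpha xg_i). \tag{S2}
$$
Lemma A.1 applies to each of these functions, so $F_{jl}^*\le C\bar\gamma$. For $j=0$, the same bound follows directly from $|g_i|\le Cb^J$. By (6), we also have $F_{jl}^*\le Ch$. This proves the second bound in (7), and the first when $k\le1$ or $h\ge b$.

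*Step 2: the gain from the rank.* Let $k\ge2$ and $h<b$. Tile $\Theta$ by cubes $\Gamma$ of side $h$, and retain those within distance $Mh$ of $\theta_0(D)$. By Lemma A.2, they lie in one ball $\mathcal B$ of radius $Cb$. The Sobolev inequality on each $\Gamma$, followed by (S2) and Lemma A.1, gives
$$
\sum_\Gamma\sup_\Gamma\big(|\Phi_i|+h|\nabla\Phi_i|\big)^2\le Ch^{-q}\sum_{|\alpha|\le q+1}\int_{\mathcal B}|h^{|\alpha|}\partial^\alpha\Phi_i|^2d\theta\le C\bar\gamma^2\,\frac bh .
$$
Because $E$ is $k$-spread, a given $\Gamma$ is within distance $Mh$ of $\theta_0(v)$ only on a subset of $E\cap D$ of measure at most $Ch^kb^{r-k}$. It follows that
$$
\int_{E\cap D}(F_{jl}^*)^2dv\le C\bar\gamma^2(h/b)^{k-1}b^r .
$$
Summing over the $b^{-r}$ cubes $D$ and using $F_{jl}^*\le Ch$ completes the proof of (7).

*Step 3: the exponent.* Clearly $\sigma_k\ge l$. The other two inequalities in (8) follow from three cases.

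- Suppose $l\le s_kj/J$. If $s_k=s$, then $\sigma_k\ge sj+\nu_k(j-l)\ge\beta_kj$. If $s_k>s$, then $\sigma_k\ge j=\beta_kj$. In both cases $j+rl\le\mu_k\beta_kj$.
- Suppose $l\ge j$. Then $\sigma_k\ge Jl\ge Jj$, and $j+rl\le\mu_kJl$.
- Suppose $s_kj/J\le l\le j$. Then $\sigma_k\ge Jl+\nu_k(j-l)$. This function is linear in $l$ and equals $\beta_kj$ and $Jj$ at the two endpoints. Both inequalities hold at the endpoints, and hence between them.

On the rays $l=j$ and $l=s_kj/J$, the ratio $(j+rl)/\sigma_k$ equals the two terms defining $\mu_k$. Thus $\mu_k$ is the supremum of this ratio over nonzero real $j,l\ge0$. Since $\sigma_k$ is nondecreasing in $k$ and $s$, $\mu_k$ is nonincreasing in both.

At most $i+1$ pairs satisfy $j+rl=i$. Summing (7) therefore gives the two norm bounds for $B_m$. In particular, $\sum_{m\ge1}m^{-4}2^{2m/\mu_k}B_m^2$ is integrable on every $k$-spread set. Lemma A.2 gives the last assertion. ∎

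**Proof of Lemma A.4.** By (1), for each $u$,
$$
\iint\mathcal K_m^2\,dt\,dv'=\|K\|_2^2\,\Xi_m(v),\qquad \Xi_m(v):=\sum_{l\le m/r}\frac{\Lambda_l(v,v)}{h_l}, \tag{S3}
$$
where $v'$ is the value of $V$. Since $2^{rl-m}\le h_l\le1$ and $\Lambda_l(v,v)\ge0$,
$$
2^{m-r}\le\Xi_m(v)\le C(m+1)2^m,\qquad |\mathcal K_m|\le C(m+1)2^m. \tag{S4}
$$
The same upper bounds on the integrated square and the supremum hold for $h_*\nabla_\theta\mathcal K_m$, because $h_*\le h_l$.

Now write
$$
\hat F_m-\bar F_m=(P_n-P_0)\xi_m+P_0(\epsilon_nX\mathcal K_m).
$$
By the Cauchy–Schwarz inequality, the second term is at most $C\delta_m\log^{1/2}n$.

There are at most $n$ dyadic cubes at the finest level in $v$. On each of them, $\xi_m$ and its gradient are Lipschitz in $(\theta,v)$ with constants polynomial in $n$. Apply Bernstein's inequality on a net of polynomial size and take a union bound over $m$. With probability at least $1-n^{-2}$, the first term is uniformly at most
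$$
C(\delta_m\log n+\delta_m^2\log^2n)\le C\delta_m\log n .
$$
The same argument applies to $h_*\nabla_\theta\xi_m$. ∎

## S2. Proof of Theorem 4.1: Rates of the adaptive estimator

Fix $v$ and suppress it from the notation. For each $j$, the sum of $F_{jl}$ over those $l$ with $(j,l)\notin\mathcal I_m$ has the form $F_j-\Pi_{l'}F_j$ for some $l'\ge-1$. By (6), it is bounded by $C_02^{-j}$, where $C_0$ does not depend on $M$.

Given $\theta\in\Theta$, the indices with $M2^{-j}<|\theta-\theta_0|$ thus contribute at most $2C_0|\theta-\theta_0|/M$ to $|F-\bar F_m|$. For all other indices, $|F_{jl}(\theta)|\le F_{jl}^*$. The indices with $2^{-j}<h_*$ can also be bounded directly, and contribute at most $2C_0h_*$. Therefore
$$
|F(\theta)-\bar F_m(\theta)|\le\tilde B_m+\frac{2C_0}M|\theta-\theta_0|,\qquad \tilde B_m=\min\Big\{B_m+2C_0h_*,\ \sum_{(j,l)\notin\mathcal I_m}F_{jl}^*\Big\}. \tag{S5}
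$$

Take $M\ge4C_0L$ and work on the event of Lemma A.4. Put $\ell=|\hat\theta_m-\theta_0|$. Since $\hat\theta_m$ maximizes $\hat\psi_m$, integration along the segment from $\theta_0$ to $\hat\theta_m$ gives
$$
\frac{\ell^2}L\le(\hat\psi_m-\psi)(\hat\theta_m)-(\hat\psi_m-\psi)(\theta_0)\le\ell\Big(\tilde B_m+C\delta_m\log n+\frac{\ell}{2L}\Big).
$$
Hence, for large $n$ and simultaneously for all $m$ and $v$,
$$
|\hat\theta_m-\theta_0|\le2L\tilde B_m+C\delta_m\log n\le2LB_m+\rho_m/4 . \tag{S6}
$$

The sequence $B_m$ is nonincreasing, and $\rho_{m+1}=\sqrt2\rho_m$. Let $m^*$ be the smallest admissible $m$ with $2LB_m\le\rho_m/4$. For every $m\ge m^*$, the error in (S6) is at most $\rho_m/2$. Thus $\hat m\le m^*$ and $|\hat\theta-\theta_0|\le3\rho_{m^*}/2$.

For $m\ge m^*$ we have $\rho_{m^*}\le\rho_m$. For $m<m^*$ we have $\rho_{m^*}\le CB_{m^*-1}\le CB_m$. This proves the oracle inequality
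$$
|\hat\theta(v)-\theta_0(v)|\le C\min_m\{B_m(v)+\rho_m\}\qquad\text{for all }v. \tag{S7}
$$
If $m^*$ does not exist, then every admissible $B_m$ exceeds a positive constant, because the largest $\rho_m$ is at least one. In that case (S7) follows from the boundedness of $\Theta$.

Evaluate (S7) at $2^m\asymp n^{\mu_k/(2+\mu_k)}$, for which $2^{-m/\mu_k}\asymp\delta_m\asymp n^{-1/(2+\mu_k)}$. For (a), square, integrate over $v$, and apply Lemma A.3 with $E=\mathcal V$. The exceptional event adds at most $Cn^{-2}$. For (b), use the almost everywhere bound of that lemma for each $k$. For (c), use its uniform bound with $k=0$. ∎

## S3. Proof of Theorem 4.2: Minimax lower bounds

Since $\mathcal P_1\subset\mathcal P_0$ and $\mu_0=\mu_1$, we may assume that $k\ge1$.

### S3.1. Construction

Let $W=(U,T,V)$ have independent components, with $U$ and $V$ uniform. Let $T$ have an infinitely differentiable density that is supported in $[-4q,4q]$ and is a positive constant on $[-3q,3q]$. Write $p_0$ for the value of $p$ on the latter region.

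Take $\Delta=1$, let $A$ be a fair coin, and let $Y^a$ be Bernoulli with conditional mean $1/2+a\tau$. The baseline effect is
$$
\tau_*=\frac{t-\vartheta(v)^\top x}{20q},\qquad \vartheta(v)=(v_1,\dots,v_k,0,\dots,0)^\top\in\mathbb R^q .
$$

We perturb it at scales $h\le b\le1$. Take $b=h$ if the first term in the definition of $\mu_k$ is the larger, and $b=h^{s_k/J}$ otherwise. Put $\gamma=b^J$ and $w=\gamma(h/b)^{(k-1)/2}$, and choose $h$ so that $nw^2hb^r=1$. In the two cases, $w=h^J$ and $w=h^{\beta_k}$ respectively. After rounding $h$ and $b$ down to powers of two, we have
$$
w\asymp n^{-1/(2+\mu_k)},\qquad \gamma\le Ch^s,\qquad w\le Ch,\qquad nw^2hb^r\asymp1 . \tag{S8}
$$

For each dyadic cube $D=v_D+[0,b]^r$, introduce the $k+r$ coordinates
$$
z=\Big(\frac{t-\vartheta(v_D)^\top x}h,\ \frac{bu_1}h,\dots,\frac{bu_{k-1}}h,\ \frac{v-v_D}b\Big).
$$
The unit integer cubes in $z$ divide the covariate space over $D$ into cells. Index by $i$ all the cells, over all $D$, that meet the support.

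Let $\phi:\mathbb R\to[0,1]$ be infinitely differentiable, positive on $(0,1)$ and zero elsewhere. Let $\phi_i$ be the product of the translates of $\phi$ in these coordinates that is supported on cell $i$. With $\varepsilon=1/\log n$ and independent uniform signs $\omega_i$, set
$$
\tau_\omega=\tau_*+\varepsilon\gamma\sum_i\omega_i\phi_i .
$$
The cells are disjoint, $\gamma\le Ch^s$ and $\gamma=b^J$. Hence Assumption 1 holds for large $L$. The Bernoulli means lie in $[1/8,7/8]$ for large $n$.

### S3.2. Curvature and rank are preserved

For $\theta\in[-3,3]^q$,
$$
F(\theta,v)=\Omega\{\theta-\vartheta(v)\}+\eta_\omega(\theta,v),\qquad \eta_\omega=\varepsilon\gamma p_0\sum_i\omega_iR(x\phi_i),
$$
where $\Omega=p_0\int xx^\top du/(20q)$ is positive definite.

Fix $(\theta,v)$, and let $a_i$ be the measure of the set of $u$ for which $(u,\theta^\top x,v)$ lies in cell $i$. Then $\sum_ia_i\le C$ and $\max_ia_i\le C(h/b)^{k-1}$. Consequently,
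$$
\sum_i\big\{|R(x\phi_i)|^2+h^2|\nabla_\theta R(x\phi_i)|^2\big\}\le C\sum_ia_i^2\le C(h/b)^{k-1}. \tag{S9}
$$
The first two derivatives of $\eta_\omega$ are bounded by a power of $n$. Hoeffding's inequality on a net of polynomial size therefore shows that, with probability at least $1-n^{-2}$,
$$
\sup_{\theta,v}\big(|\eta_\omega|+h|\nabla_\theta\eta_\omega|\big)\le C\varepsilon w\log^{1/2}n .
$$
Call such $\omega$ good. We also have $|\nabla_v\eta_\omega|\le C\varepsilon\gamma/b\le C\varepsilon$. Since $w\le Ch$, both the supremum and the Lipschitz constant of $\eta_\omega$ in $(\theta,v)$ are $o(1)$, uniformly over good $\omega$.

For good $\omega$, the function $\psi(\cdot,v)$ is thus uniformly strongly concave. By the contraction principle, its maximizer is interior and solves
$$
\theta_0(v)-\vartheta(v)=-\Omega^{-1}\eta_\omega(\theta_0(v),v).
$$
It follows that $\theta_0-\vartheta$ has Lipschitz constant $o(1)$. In particular, $|\theta_0(v)-\theta_0(v')|\ge|v-v'|/2$ when $v$ and $v'$ differ only in the first $k$ coordinates. The distribution therefore belongs to $\mathcal P_k$.

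Writing $\bar\eta_\omega(v)=\eta_\omega(\vartheta(v),v)$, we also obtain
$$
\big|\Omega\{\theta_0(v)-\vartheta(v)\}+\bar\eta_\omega(v)\big|\le o(1)\,|\bar\eta_\omega(v)| . \tag{S10}
$$

### S3.3. The Bayes risk

Each cell has probability at most $Ch(h/b)^{k-1}b^r$. By (S8), changing one sign changes the law of the sample by Kullback–Leibler divergence at most $C\varepsilon^2$. The quantity $E|E(\omega_i\mid\text{data})|$ is the total variation distance between the two mixtures with $\omega_i=\pm1$. Pinsker's inequality shows that it tends to zero, uniformly in $i$. Hence $E\operatorname{Var}(\omega_i\mid\text{data})\ge1/2$ for large $n$.

The likelihood factors over cells, so the signs are independent under the posterior. Considering the first coordinate of $\bar\eta_\omega$, we see that every estimator $\tilde\eta$ satisfies
$$
E\int|\tilde\eta-\bar\eta_\omega|^2dv\ge c\,\varepsilon^2\gamma^2\int\sum_i\pi_i(v)^2dv,\qquad \pi_i(v)=R\{\phi_i(\cdot,v)\}(\vartheta(v)). \tag{S11}
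$$

For $v\in D$, the first coordinate of $z$ on the boundary $t=\vartheta(v)^\top x$ is
$$
z_1=h^{-1}\Big\{(v-v_D)_1+\sum_{j=1}^{k-1}(v-v_D)_{j+1}u_j\Big\}.
$$
It varies by at most $k-1$ when each $u_j$ ranges over an interval of length $h/b$. Thus at most $C(b/h)^{k-1}$ of the numbers $\pi_i(v)$ are nonzero.

As $v_1$ traverses the middle half of its range in $D$, $z_1$ traverses an interval of length $b/(2h)\ge1/2$. The periodic extension of $\phi$ has average bounded away from zero on every such interval. Integrating first in $v_1$ therefore gives $\int_D\sum_i\pi_i\,dv\ge cb^r$. Applying the Cauchy–Schwarz inequality in $i$ and then in $v$ yields
$$
\int\sum_i\pi_i^2\,dv\ge c(h/b)^{k-1}.
$$
The right side of (S11) is consequently at least $c\varepsilon^2w^2$.

Given a rule $\tilde\theta$, take $\tilde\eta=-\Omega(\tilde\theta-\vartheta)$, which is bounded. By (S9), $E\int|\bar\eta_\omega|^2dv\le C\varepsilon^2w^2$. Combining this with (S10) and (S11) gives
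$$
E\Big[I(\omega\text{ good})\int|\tilde\theta-\theta_0|^2dv\Big]\ge\{c-o(1)\}\varepsilon^2w^2-Cn^{-2}.
$$
Assumption 3 and (S8) give the first bound of the theorem.

### S3.4. A prespecified stratum

Choose $\gamma=b^J=h^{\max(s,1)}$ with $n\gamma^2hb^r=1$, so that $\gamma=n^{-1/(2+\mu_0)}$. For a small fixed $\varepsilon$, consider
$$
\tau_\pm=\tau_*\pm\varepsilon\gamma\,\phi\Big(\frac12+\frac{t-\vartheta(v_0)^\top x}h\Big)\prod_{j=1}^r\phi\Big(\frac12+\frac{v_j-v_{0j}}b\Big).
$$
The perturbation of $F$ has Lipschitz constant at most $C\varepsilon$ in $(\theta,v)$. As in Section S3.2, both distributions belong to $\mathcal P_k$, and (S10) holds with $C\varepsilon$ in place of $o(1)$.

The two values of $\theta_0(v_0)$ therefore differ by at least $c\varepsilon\gamma$. The Kullback–Leibler divergence between the samples is at most $C\varepsilon^2$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) proves the second assertion.

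Taking $\vartheta\equiv0$, omitting the factors in $v$, and choosing $\gamma=h=n^{-1/3}$ gives the bound for constant rules used in Remark 2. ∎

## S4. Proof of Theorem 4.3: Asymptotic normality

Choose $\beta'$ with $1<\beta'<\min(\beta_k,J)$. By (7), (8) and Lemmas A.2 and A.3, almost every $v$ with $k(v)\ge k$ satisfies
$$
\sum_{j,l}2^{j\beta'}F_{jl}^*(v)<\infty,\qquad B_m(v)=O(m^22^{-m/\mu_k}), \tag{S12}
$$
for every integer $M\ge1$. Fix such a $v$.

### S4.1. Bias and localization

By (S12) and the choice of $\lambda$,
$$
\tilde B_m\le B_m+O(h_*^{\beta'})=o(\delta_m).
$$
Since $F(\theta_0)=0$, (S5) gives $\bar F_m(\theta_0)=o(\delta_m)$. The first inequality in (S6) gives
$$
|\hat\theta_m-\theta_0|=O_p(\delta_m\log n)=o_p(h_*).
$$

### S4.2. The Hessian

For $(j,l)\in\mathcal I_m$ and $|\theta-\theta_0|\le h_*$, we have $|\nabla F_{jl}(\theta)|\le2^jF_{jl}^*$. This bound is summable by (S12). Dominated convergence shows that $\nabla\bar F_m$ converges, uniformly on this shrinking ball, to the symmetric matrix
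$$
H=\sum_{j,l}\nabla F_{jl}(\theta_0).
$$
By Lemma A.4, $\nabla\hat F_m$ has the same uniform limit in probability. In particular, $\hat H\to H$ in probability.

Since $M$ in (S5) is arbitrary, $F-\bar F_m=o(h_*)$ uniformly on the ball. Thus $F(\theta_0+h_*z)=h_*Hz+o(h_*)$ uniformly over $|z|\le1$. Integrating along a segment and using Assumption 3 gives $H\succeq(2/L)I_q$.

With probability tending to one, $\hat\theta_m$ is interior. Its first-order condition then yields
$$
\{H+o_p(1)\}(\hat\theta_m-\theta_0)=-P_n\xi_m(\theta_0). \tag{S13}
$$

### S4.3. The linear term and its variance

Let $\Sigma_n=P_0\xi_m\xi_m^\top$, evaluated at $\theta_0$. By (S3) and the lower bound on $pE(Z^2\mid S,V)$, its eigenvalues lie between $c\Xi_m$ and $C\Xi_m$. By (S4),
$$
|P_0\xi_m(\theta_0)|\le o(\delta_m)+C\|\epsilon_n\|_{L_2(P_0)}\Xi_m^{1/2}=o\{(\Xi_m/n)^{1/2}\},
$$
and
$$
\frac{\|\xi_m\|_\infty}{(n\Xi_m)^{1/2}}\le C(m+1)\delta_m\to0 . \tag{S14}
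$$
The Lindeberg theorem gives $\sqrt n\,\Sigma_n^{-1/2}P_n\xi_m(\theta_0)\rightsquigarrow N(0,I_q)$.

Chebyshev's inequality and (S14) also give $P_n\xi_m\xi_m^\top(\theta_0)=\Sigma_n+o_p(\Xi_m)$. It remains to replace $\theta_0$ by $\hat\theta_m$. For $0<a\le1$ and $|\theta-\theta_0|\le ah_*$,
$$
|\xi_m(\theta)-\xi_m(\theta_0)|\le Ca\sum_l\frac{h_*}{h_l^2}\,|\Lambda_l(v,V)|\,I(|T-\theta_0^\top X|\le Ch_l).
$$
The $L_2(P_0)$ norm of this envelope is at most
$$
Ca\sum_l\frac{h_*}{h_l}\Big(\frac{2^{rl}}{h_l}\Big)^{1/2}\le Ca\,2^{m/2}\le Ca\,\Xi_m^{1/2},
$$
because the terms decrease geometrically on both sides of the index at which $2^{rl-m}$ crosses $h_*$.

Since $\hat\theta_m-\theta_0=o_p(h_*)$ and $a$ is arbitrary, the Markov and Cauchy–Schwarz inequalities give $\hat\Sigma=\Sigma_n+o_p(\Xi_m)$. Together with (S13), this proves the normal limit. The Wald ellipsoid has diameter $O_p\{(\Xi_m/n)^{1/2}\}$, and (S4) gives the stated bound. ∎

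## S5. Proof of Corollary 4.4: Inference for the optimal value

The difference between the two sides of the expansion, apart from the $o_p$ term, is
$$
(P_n-P_0)Z\{d^{\hat\theta(V)}-d^{\theta_0(V)}\}+P_0\{\epsilon_nd^{\hat\theta(V)}\}-\mathcal R(\hat\theta).
$$
Given $\hat\theta$, the first term is centered and has variance at most $Cn^{-1}\int|\hat\theta-\theta_0|\,dv=o_p(n^{-1})$. The second term is $o(n^{-1/2})$ by assumption. The third is $o_p(n^{-1/2})$ by Theorem 4.1(a), because $\mu_k<2$.

For $k\le1$ and $s\le1$, we have $\mu_k=1+r/J$. For $k\ge2$, the monotonicity in Lemma A.3 gives
$$
\frac{r+1}J\le\mu_k\le\max\Big\{\frac{r+1}J,\ 1+\frac r{2J-1}\Big\}.
$$
Both bounds are less than two exactly when $2J>r+1$. ∎
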